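# Strongly Regular Graph Construction Needs Nearly One Auxiliary Variable per Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osorio *et al.* showed that, outside a few degenerate families, strongly regular graphs (SRGs) cannot be the ground states of a quadratic unconstrained binary optimization (QUBO) instance unless auxiliary variables are added to the edge variables. They also gave a formulation with $\Theta(N^3)$ auxiliaries on $N$ vertices. We prove that for degree $k\le (N-1)/2$ and large $N$, every exact formulation has at least $Nk/(\log N)^{85}-N$ auxiliaries, whatever its couplings and real coefficients. Conversely, $N^{\omega+o(1)}$ auxiliaries always suffice, where $\omega$ is the matrix multiplication exponent. For Paley parameters the optimal number thus lies between $N^{2-o(1)}$ and $N^{\omega+o(1)}$. For primitive SRGs with fixed smallest eigenvalue, including the triangular, rook, Latin square and Steiner graphs, we determine it to be $N^{3/2}$ up to logarithmic factors. The lower bound rests on an exact rounding theorem for integer linear systems with nearly as many equations as unknowns.

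## I. Introduction

Casting a combinatorial problem as a QUBO usually calls for variables that are not part of the answer, and their number often decides whether the instance fits on a solver. Many constructions reduce this number. Much less is known about how far it can be reduced.

Strongly regular graphs are a natural test case. A $k$-regular graph on $N$ vertices, described by edge variables $x_{ab}\in\{0,1\}$, is an SRG with parameters $(N,k,\lambda,\mu)$ if

$$
\sum_{c\ne a,b}x_{ac}x_{bc}-\mu-(\lambda-\mu)x_{ab}=0\qquad(a\ne b).\tag{1}
$$

Let $S$ be the set of labeled solutions, assumed nonempty. We write $\operatorname{aux}(S)$ for the least $m$ such that the global minimizers of some real quadratic $f(x,y)$, with $x$ binary and $y\in\{0,1\}^m$, project exactly onto $S$. By averaging over relabelings, Osorio *et al.* [1] proved that $\operatorname{aux}(S)\ge1$ unless $S$ contains every $k$-regular graph. Using Rosenberg's substitution [2], they obtained $\operatorname{aux}(S)=O(N^3)$.

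Where in this range does the true cost lie? Existing methods say little. The exponential lower bound of Anthony *et al.* [3] concerns worst-case functions whose values must all be reproduced. Friedl *et al.* [4] treat ground states, and prove a linear lower bound for permutations written in binary. Their lemma cannot give more than $\log_2|S|$, which is at most $N\log_2N$ when the parameters determine the graph.

We show that the cost is at least the number of edges, up to logarithmic factors and an additive term $N$, and that this is attained for classical families. The reason is that $m$ auxiliaries can be correlated with only $m$ linear functions of the edge variables. We prove that a quadratic energy must then be constant on a large set of graphs on which those functions agree. The difficulty is to produce graphs that satisfy so many linear equations exactly, because an error of any size can be amplified by large coefficients.

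Our rounding method draws on several earlier ideas. Correcting a fractional solution with reserved variables is standard for subset sums in small dimension [5]. Gribelyuk *et al.* [6] add rows to an integer matrix to make its kernel lattice smooth. We need smoothness at a polylogarithmic scale on sparse random sets of columns, and obtain it from the reverse Minkowski theorem [7] and a lattice analogue of Karger's matroid sampling [8]. The passage from integer to binary solutions parallels the additive-basis theorem of Alon, Linial and Meshulam [9], and uses a walk modeled on the Gaussian fixed-point walk of Liu, Sah and Sawhney [10].

Section II derives the lower bound from three lemmas. Section III gives the smaller formulations, and Sec. IV discusses what remains open. Appendix A proves the two lemmas on random relabelings. Appendices B–D prove the rounding lemma.

## II. The SRG problem is not a QUBO with few auxiliaries

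Throughout, $N$ exceeds a sufficiently large absolute constant. Complementation preserves $\operatorname{aux}(S)$, so we take $k\le(N-1)/2$ and put

$$
n=\binom N2,\qquad L=\log N,\qquad p=\frac{k}{N-1},\qquad \kappa=pL^{-82}.
$$

For the lower bound we may assume $k\ge L^{85}$, since otherwise it is empty. A quantity is *negligible* if it is smaller than every fixed power of $1/N$, uniformly in the data. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The norm $\|\cdot\|$ is the Euclidean or operator norm.

### A. From ground states to linear equations

Fix a $k$-regular graph, and let $x_\pi\in\{0,1\}^n$ be its image under a uniformly random relabeling $\pi$. Let $U_0\subset\mathbb R^n$ be the space of edge weightings with all degrees zero, and $\Pi_0$ the orthogonal projection onto it. This is the irreducible representation of shape $(N-2,2)$, and it contains $\bar x_\pi=x_\pi-p\mathbf 1$. By Schur's lemma,

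$$
\mathbb E\,\bar x_\pi=0,\qquad \mathbb E\,\bar x_\pi\bar x_\pi^T=\sigma^2\Pi_0,\qquad \sigma^2=p(1-p)\frac{N-1}{N-3}.\tag{2}
$$

The first lemma replaces the auxiliaries by linear equations with small integer coefficients.

**Lemma 1.** *Let $m\le n$ and choose $y_\pi\in\{0,1\}^m$ arbitrarily for each $\pi$. There are a set $\Omega$ of relabelings of probability at least $1-N^{-54}$, and an integer $(m+N)\times n$ matrix $A_0$ with entries of size $N^{O(1)}$ and $\ker A_0\subseteq U_0$, with the following property.*

*Let $U\subseteq\ker A_0$ be a subspace and $T$ a linear map into $U$ with $T(0,u,0)=0$ for all $u\in U$. Put $h_\pi=T(1,x_\pi,y_\pi)$ and $H=\mathbb E[1_\Omega\|h_\pi\|]$. Then*

$$
\max_{\pi\in\Omega}\|h_\pi\|\le N^{60}H,\qquad \bigl|\mathbb E[1_\Omega\langle h_\pi,x_\pi\rangle]\bigr|\le N^{-10}H.
$$

### B. Quadratic energies on a fiber

The *fiber* of a binary vector $x$ is the set of binary points of $x+U$. The next lemma is the core of the argument. It finds a subspace $U$ for which a suitably normalized quadratic can always be lowered by moving from a central fractional point into the fiber.

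**Lemma 2.** *Let $A_0$ be an integer matrix with $n$ columns, at most $\kappa n/L^2$ rows, and entries of size $N^{O(1)}$. There are a set $E$ of at least $n/2$ coordinates and a subspace $U\subseteq\mathbb R^E\cap\ker A_0$, with orthogonal projection $\Pi$, such that:*

*(a) $\Pi_{ii}\ge1-\kappa$ for all $i\in E$.*

*(b) Let $x$ be binary, and let $z\in x+U$ satisfy $|z_i-p|\le p/10$ for all $i\in E$. For every $h\in U$ and every symmetric $Q=\Pi Q\Pi$ with zero diagonal, some binary $x'\in x+U$ satisfies*

$$
\langle h,x'-z\rangle+(x'-z)^TQ(x'-z)\le-N^{-5}\bigl(\|h\|+\|Q\|\bigr).\tag{3}
$$

The last lemma supplies the central points.

**Lemma 3.** *If $c\in\mathbb R^n$ satisfies $\|c\|^2\le\kappa$ and $\|c\|_\infty\le\kappa$, then $|\langle c,\bar x_\pi\rangle|\le p/10$ w.o.p.*

### C. Spurious ground states are unavoidable

**Theorem 1.** *Let $f(x,y)$ be a real quadratic in the edge variables and $m\le NkL^{-85}-N$ binary auxiliaries. If every labeling of some graph in $S$ extends to a global minimizer of $f$, then so does a $k$-regular graph outside $S$.*

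*Proof.* Normalize $\min f=0$ and choose $y_\pi$ with $f(x_\pi,y_\pi)=0$. Lemma 1 gives $\Omega$ and $A_0$. Since $m+N\le\kappa n/L^2$, Lemma 2 then gives $E$, $U$ and $\Pi$. Write $P=I-\Pi$ on $\mathbb R^E$. This is a projection with diagonal entries at most $\kappa$.

We first normalize $f$. Adding $\sum_{i\in E}d_i(x_i^2-x_i)$ changes no value at binary points. The matrix $(\Pi_{ij}^2)_{i,j\in E}$ is strictly diagonally dominant, because its $i$th row sums to $\Pi_{ii}>1/2$. We can therefore choose the $d_i$ so that $Q=\Pi Q_0\Pi$ has zero diagonal, where $Q_0$ is the resulting symmetric matrix of the $x$–$x$ terms.

Put $z_\pi=x_\pi-\Pi x_\pi$ and $h_\pi=\Pi\nabla_xf(z_\pi,y_\pi)$. Then $h_\pi$ has the form required in Lemma 1. For $u\in U$, expanding about $z_\pi$ and using $f(x_\pi,y_\pi)=0$ gives

$$
f(z_\pi+u,y_\pi)=\langle h_\pi,u\rangle+u^TQu-\langle h_\pi,x_\pi\rangle-x_\pi^TQx_\pi.\tag{4}
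$$

Since $\Pi\mathbf 1=0$, we have $(z_\pi)_i-p=\langle Pe_i,\bar x_\pi\rangle$ for $i\in E$. By Lemma 3, w.o.p. $z_\pi$ meets the hypothesis of Lemma 2(b). Call such $\pi$ typical. As $f\ge0$ at binary points, Eqs. (3) and (4) show that every typical $\pi$ satisfies

$$
\langle h_\pi,x_\pi\rangle+x_\pi^TQx_\pi\le-N^{-5}\bigl(\|h_\pi\|+\|Q\|\bigr).
$$

Integrate this over the typical $\pi\in\Omega$. By Eq. (2), the unrestricted mean of $x_\pi^TQx_\pi$ is $\sigma^2\operatorname{tr}Q=0$, and always $|x_\pi^TQx_\pi|\le N^2\|Q\|$. Together with Lemma 1, this makes the left side at least $-N^{-9}(H+\|Q\|)$. The right side is at most $-\frac12N^{-5}(H+\|Q\|)$. Hence $H=0$ and $Q=0$. By Eq. (4), $f(\cdot,y_\pi)$ vanishes on the whole fiber of $x_\pi$ for every typical $\pi\in\Omega$.

Fix one such fiber. Its members are $k$-regular because $U\subseteq U_0$. Suppose that they all lie in $S$. Since $|E|>N/2$, the set $E$ contains two slots $ac$ and $bc$ with a common vertex. Let $q$ be the left side of Eq. (1) for this pair $a,b$, normalized in the same way as $f$. Let $M$ be the $E\times E$ block of its quadratic part. Then $M\neq0$, and each column of $M$ has at most two nonzero entries.

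As $q$ vanishes on the fiber, Lemma 2(b) applied to $q$ and to $-q$ gives $\Pi M\Pi=0$. Thus $M=PM+\Pi MP$, and in Frobenius norm

$$
\|M\|_F\le2\|PM\|_F\le2\sqrt{2\kappa}\,\|M\|_F.
$$

This is a contradiction. ∎

An SRG is *primitive* if it and its complement are connected. It then has diameter two, so $k\ge\sqrt{N-1}$.

**Corollary 1.** *We have $\operatorname{aux}(S)\ge NkL^{-85}-N$. For every primitive parameter set,*

$$
\operatorname{aux}(S)\ge\tfrac12NkL^{-85}\ge N^{3/2-o(1)}.
$$

## III. Solving the full problem with fewer auxiliary variables

**Theorem 2.** *For $1\le k\le(N-1)/2$:*

*(i) $\operatorname{aux}(S)\le N^{\omega+o(1)}$.*

*(ii) $\operatorname{aux}(S)\le Nk^2L^{O(1)}$.*

*(iii) $\operatorname{aux}(S)\le NkL^{O(1)}$ for disjoint unions of cliques. The same holds for primitive parameters whose smallest eigenvalue is a fixed integer $-t$, once $N$ is large in terms of $t$.*

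*Proof.* Rosenberg's penalty [2] enforces a Boolean gate with one auxiliary, and a linear equation is enforced by its square. A circuit therefore costs one auxiliary per gate and per guessed input bit.

(i) The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$ [11]. Fix a rational bilinear algorithm of exponent $\omega+\varepsilon$, clear its denominators, and apply it recursively. This computes a known multiple of the squared adjacency matrix in $O(N^{\omega+\varepsilon})$ operations on $O(L)$-bit integers. A circuit then checks the degrees and Eq. (1).

For the other parts we guess a list of the $w=Nk/2$ edges, which must first be tied to $x$ cheaply. Identify a slot $a<b$ with $aN+b$ modulo a prime $q\in(N^2,2N^2)$. Fast polynomial arithmetic [12] computes the first $w$ power sums $s_j$ of the listed slots modulo $q$ with $wL^{O(1)}$ gates. Impose the linear equations

$$
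\sum_ex_e=w,\qquad\sum_e(e^j\bmod q)\,x_e=s_j+qt_j\quad(1\le j\le w),
$$

where the $t_j$ are guessed $O(L)$-bit integers. Since $w<q$, Newton's identities show that these can be satisfied exactly when the list enumerates the edges of $x$ without repetition. The remaining checks use sorting networks, as in Ref. [4].

(ii) Sorting produces the adjacency lists and checks the degrees. List all pairs of neighbors of each vertex. Equation (1) says that this multiset together with $\mu$ copies of the edge list equals $\mu$ copies of all slots together with $\lambda$ copies of the edge list. Since $\mu(N-k-1)=k(k-\lambda-1)$, both sides have size $O(Nk^2)$. We compare them by sorting.

(iii) For disjoint cliques, guess an ordering of the vertices and output the edges within consecutive groups.

For fixed $t$, Neumaier's theorem [13] says that all but finitely many primitive SRGs with smallest eigenvalue $-t$ are of two kinds. In a Latin square graph the vertices are the columns of an orthogonal array with $t$ rows, adjacent when they agree in a row. In a Steiner graph they are the blocks of a Steiner 2-design with block size $t$, adjacent when they meet. In both cases $k=\Theta(\sqrt N)$.

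Guess such a structure with the required parameters, using $O(tNL)$ bits, and verify it by sorting its $O(t^2N)$ pairs of symbols. Sorting the vertex–symbol incidences groups the vertices into cliques of known equal size. The edge list is read off from these cliques. ∎

**Corollary 2.** *For primitive parameters with fixed smallest eigenvalue, $\operatorname{aux}(S)=N^{3/2}(\log N)^{\pm O(1)}$. If $k=\Theta(N)$, as for Paley parameters, then $N^{2-o(1)}\le\operatorname{aux}(S)\le N^{\omega+o(1)}$.*

## IV. Discussion and Conclusions

The obstruction found in Ref. [1] persists until the number of auxiliaries is close to the number of edges. For dense SRGs, an exact formulation needs nearly as many auxiliaries as edge variables. This remains so if it is only asked to accept the labelings of one solution and no non-solution. The cubic cost of direct quadratization is nevertheless avoidable. With the recently announced bound $\omega\le9/4$ [14], the exponent in the dense case lies in $[2,9/4]$, and a lower bound with exponent above $2$ would prove $\omega>2$.

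Our results are asymptotic. The logarithmic exponent has not been optimized, and Theorem 1 gives no information at $N=99$. It also does not cover the canonically fixed frames of Ref. [1], where most labelings are excluded. For primitive parameters with bounded $\lambda$ and $\mu$, the bounds leave the exponent between $3/2$ and $2$.

## Appendix A: Random relabelings

### 1. Proof of Lemma 1

Put $\zeta_\pi=(1,x_\pi,y_\pi)$, a vector of dimension at most $N^2$, and $\Gamma=N^{30}$. Given $\Omega$, let $G=\sum_{\pi\in\Omega}\zeta_\pi\zeta_\pi^T$, and define $\|v\|_\Omega^2=N!\,v^TG^{+}v$ on the range of $G$. Write $\mathbb E'$ for $\mathbb E[1_\Omega\,\cdot\,]$.

*Removing outliers.* Following Dunagan and Vempala [15], start with all relabelings and repeatedly delete one with $\|\zeta_\pi\|_\Omega>\Gamma$. The product of the nonzero eigenvalues of $G$ is a positive integer below $e^{N^4/2}$. A deletion that preserves the rank multiplies it by at most $e^{-\Gamma^2/N!}$, and the rank drops at most $N^2$ times. So at most a fraction $N^{-54}$ is deleted.

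At the end, $\|\zeta_\pi\|_\Omega\le\Gamma$ on $\Omega$ and $\mathbb E'\|\zeta_\pi\|_\Omega^2\le N^2$. With $H_2^2=\mathbb E'\|h_\pi\|^2$, the definition of the norm gives $\|Tv\|\le H_2\|v\|_\Omega$. Hence $\max_\Omega\|h_\pi\|\le\Gamma H_2$, and so $H_2\le\Gamma H$. This proves the first assertion.

*Lifting switches.* For distinct vertices $a,b,c,d$, let $s=e_{ac}-e_{bc}-e_{ad}+e_{bd}$. The transpositions $(ab)$ and $(cd)$ satisfy

$$
\bigl(1-(ab)\bigr)\bigl(1-(cd)\bigr)x=\langle s,x\rangle s.
$$

The number $\langle s,x_\pi\rangle$ lies in $\{0,\pm1,\pm2\}$. By Eq. (2) it is nonzero with probability at least $\sigma^2\ge1/(2N)$. A relabeling lies outside $\Omega$ or has $\|\zeta_\pi\|_\Omega>N^2$ with probability at most $2N^{-2}$. Some $\pi$ therefore has $\langle s,x_\pi\rangle\neq0$ while none of the four relabelings in the display is exceptional. Their alternating sum, divided by $\langle s,x_\pi\rangle$, is a vector $g_s=(0,s,*)$ with bounded half-integer entries and $\|g_s\|_\Omega\le4N^2$.

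Summing over ordered quadruples, Schur's lemma gives $\sum_sss^T=c_N\Pi_0$ with $c_N=8(N-1)(N-2)$. Thus $R=c_N^{-1}\sum_sg_ss^T$ maps $u\in U_0$ to a vector $(0,u,*)$, and $\|Ru\|_\Omega\le2N^3\|u\|$.

*The equations.* Put $\rho_\pi=\zeta_\pi-R\bar x_\pi=(1,p\mathbf 1,*)$. Let $\rho$ be one of these vectors with $\|\rho\|_\Omega\le2N^4$, and let $M=\mathbb E'[(\rho_\pi-\rho)\bar x_\pi^T]$. For a unit vector $u\in U_0$, Eq. (2) and the size of $\Omega$ give

$$
\bigl\|\mathbb E'[\zeta_\pi\langle x_\pi,u\rangle]-(\sigma^2R+M)u\bigr\|_\Omega\le4N^{-49}.\tag{A1}
$$

By a second-moment estimate, some average $\hat M$ of $N^{200}$ samples of $1_\Omega(\rho_\pi-\rho)\bar x_\pi^T$ satisfies $\|(M-\hat M)u\|_\Omega\le N^{-60}\|u\|$ for all $u$. For $u\in U_0$ we have

$$
(\sigma^2R+\hat M)u=(0,\sigma^2u,A_1u),
$$

where $A_1$ has $m$ rows, a common denominator $N^{O(1)}$, and numerators $N^{O(1)}$. Clear the denominator and append the $N$ degree forms to obtain $A_0$.

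For $u\in U$, the map $T$ annihilates $(\sigma^2R+\hat M)u$. Equation (A1) then gives $\|\mathbb E'[h_\pi\langle x_\pi,u\rangle]\|\le N^{-48}H_2\|u\|$. Summing over an orthonormal basis of $U$ yields $|\mathbb E'\langle h_\pi,x_\pi\rangle|\le N^{-46}H_2\le N^{-16}H$. ∎

### 2. Proof of Lemma 3

We use two published inequalities.

- *Decoupling* [16]. Let $X_a$ be independent, with an independent copy $X'_a$, and let the kernels $h_{ab}$ take values in a normed space. For $q\ge1$, the $L^q$ norm of $\sum_{a\ne b}h_{ab}(X_a,X_b)$ is at most $8$ times that of $\sum_{a\ne b}h_{ab}(X_a,X_b')$.
- *Moments* [17, Proposition 2.4]. Suppose the kernels are real and have mean zero in each argument. For $q>2$, the latter norm is $O(q^2\sqrt V)$, provided that $V$ bounds $\sup h_{ab}^2$, $\sum_{a,b}\mathbb Eh_{ab}^2$, $\sup_{a,t}\sum_b\mathbb Eh_{ab}(t,X'_b)^2$, and the symmetric counterpart of the last quantity.

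Replace $c$ by $\Pi_0c$. This subtracts bounded multiples of row averages and of the overall average, so $\|c\|_\infty=O(\kappa)$ and $\|c\|^2\le\kappa$. View $c$ as a symmetric matrix with zero diagonal and zero row sums. We must bound $\sum c(\pi a,\pi b)$, summed over the edges $ab$ of the fixed graph.

Let the $X_a$ be independent uniform vertices. For each value taken by $X$, select one preimage uniformly. Let $\pi$ agree with $X$ on the selected points, and extend it uniformly to a permutation. By symmetry, $\pi$ is uniform and independent of $\pi^{-1}X$, and the law of $\pi^{-1}X$ is invariant under conjugation.

Average over the permutations fixing $a$ and $b$, and use the zero row sums. This gives

$$
\mathbb E[c(X_a,X_b)\mid\pi]=\alpha\,c(\pi a,\pi b),
$$

where $\alpha$ does not depend on $a,b$, and

$$
\alpha\ge\Pr(X_a=\pi a,\ X_b=\pi b)-O(1/N)\ge e^{-2}-o(1).
$$

By Jensen's inequality it suffices to bound $\sum c(X_a,X_b)$. The two inequalities above apply with $V=O(p\kappa)$. For $q=L^2$ the $q$th moment norm is $O(pL^{-37})$, and Markov's inequality finishes the proof. ∎

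## Appendix B: Refining the equations

For a matrix $A$ and a set $B$ of its columns, write $A_B$ for the submatrix and $K_B=\ker A_B\cap\mathbb Z^B$. Determinants and duals of lattices are taken in their spans. We use the following results.

- *Matrix Chernoff* [18]. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\kappa$, with mean $\beta I$. It lies between $\beta I/2$ and $2\beta I$ except with probability $2de^{-\Omega(\beta/\kappa)}$.
- *Reverse Minkowski* [7]. If every sublattice of a lattice $M$ of rank at most $n$ has determinant at least $1$, then $\sum_{w\in M\setminus0}e^{-100\pi(\log n+2)^2\|w\|^2}\le1/2$.

**Lemma 4.** *Under the hypotheses of Lemma 2, there are a set $E$ with $|E|\ge n/2$ and a real matrix $A$, whose columns $A_i\in\mathbb R^d$ $(i\in E)$ generate a lattice $\Lambda$ of rank $d$, such that*

$$
AA^T=I,\qquad\|A_i\|^2\le\kappa,\qquad\det\Lambda\ge e^{-N^3},\qquad\ker A\subseteq\ker A_0.
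$$

*Moreover, let $B$ contain each element of $E$ independently with probability $\beta\ge\kappa L^6$. Then w.o.p. $B$ is **good**, meaning that*

$$
A_B\mathbb Z^B=\Lambda,\qquad\tfrac\beta2I\preceq A_BA_B^T\preceq2\beta I,\qquad\sum_{w\in K_B^*\setminus0}e^{-L^4\|w\|^2}\le e^{-L^{3/2}}.
$$

### 1. An extremal model

A *model* consists of a set $E$ of coordinates and Euclidean vectors $b_i$ $(i\in E)$ of norm at most $1$. We require that they generate a lattice $\Lambda'$, and that every integer relation among them also holds among the corresponding columns of $A_0$. Put $c(\Lambda')=\operatorname{rank}\Lambda'-\log\det\Lambda'$, and define the cost of the model as

$$
c(\Lambda')+\kappa\sum_{i\in E}\|b_i\|^2+\frac\kappa4(n-|E|).
$$

Whenever adjoining a vector of norm at most $1$ produces a strictly larger lattice, $c$ grows by at least $\log2$. In particular $c(\Lambda')\ge0$.

The columns of $A_0$, scaled down by a power of $N$, form a model of cost $O(\kappa n/L)$. A model of least cost exists. Indeed, at bounded cost the maximal minors of $(b_i)$ divided by $\det\Lambda'$ are bounded integers. Only finitely many kernels therefore occur, and compactness applies to each.

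Fix a model of least cost. Then $|E|\ge n/2$ and $c(\Lambda')\le n$. Every $\|b_i\|\le1/2$, since otherwise deleting $i$ would lower the cost. We may thus vary the model by linear maps near the identity, and stationarity gives $2\kappa\sum b_ib_i^T=I$. The vectors $A_i=\sqrt{2\kappa}\,b_i$ have the first four properties in the lemma.

Give the elements of $E$ independent uniform labels in $[0,1]$, and build $B$ in increasing order of label. The first phase adds the labels up to $\beta/2$, and the second adds those up to $\beta$. W.o.p. each phase has at least $\kappa nL^5$ steps. The order is uniformly random and independent of the lengths of the phases.

### 2. Generation

Let $\Lambda'_B$ be the lattice generated so far, and let $\Delta=c(\Lambda')-c(\Lambda'_B)$. Deleting all $b_i\notin\Lambda'_B$ cannot lower the cost, so there are at least $4\Delta/\kappa$ such vectors. Adding any of them lowers $\Delta$ by at least $\log 2$. Each step therefore multiplies $\mathbb E\Delta$ by at most $1-2/(\kappa n)$.

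Since $\Delta\ge\log2$ unless $\Lambda'_B=\Lambda'$, the first phase ends w.o.p. with $\Lambda'_B=\Lambda'$. By matrix Chernoff it also ends with $G_B:=\sum_{i\in B}b_ib_i^T\succeq I$. Both properties persist as $B$ grows, and we assume them below. Matrix Chernoff also gives the second condition of goodness for the final set.

### 3. Smoothness

For a lattice $M$, put $\varphi_\tau(M)=\log\det M-\tau\operatorname{rank}M$. We identify a quotient by a primitive sublattice with the orthogonal projection along its span. Let $\Phi_\tau(B)$ be the maximum of $\varphi_\tau$ over the quotients of $K_B$. Equivalently,

$$
\Phi_\tau(B)=\varphi_\tau(K_B)-\min_{K'\subseteq K_B}\varphi_\tau(K').
$$

Integer lattices have determinant at least $1$, and $\det K_B\det\Lambda'=\sqrt{\det G_B}$. Hence $0\le\Phi_3(B)\le N^3$. We show that $\Phi_3$ decays during the second phase.

Fix $\varepsilon\in(0,1]$. Let $M=K_B/K_0$ attain $\Phi_{3+\varepsilon}(B)$, let $\ell_\varepsilon$ be its rank, and let $P_M$ project onto its span. By maximality, $\varphi_{3+\varepsilon}(M')\ge0$ for every sublattice $M'\subseteq M$.

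For $i\notin B$, choose $c_i\in\mathbb Z^B$ with $\sum_jc_{ij}b_j=b_i$ so that $t_i=P_Mc_i$ is as short as possible. Then $t_i$ is a shortest vector of $t_i+M$. For $i\in B$ put $t_i=P_Me_i$, so that $\sum_{i\in B}\|t_i\|^2=\ell_\varepsilon$. Write $\theta_i=\min(\|t_i\|^2,1)$.

*The $\theta_i$ have a large sum.* Form a new model by deleting the $i$ with $\|t_i\|>1$ and replacing every other $b_i$ by $(b_i,t_i/2)$. All of $B$ is kept, and the vectors indexed by $B$ generate the others. The new lattice is thus an extension of $\Lambda'$ by $M/2$. The cost cannot fall, so

$$
0\le(1+\log2)\ell_\varepsilon-\log\det M+\frac\kappa4\sum_{i\in E}\theta_i.
$$

Consequently,

$$
\frac\kappa4\sum_{i\in E\setminus B}\theta_i\ge\log\det M-2\ell_\varepsilon\ge\Phi_{3+\varepsilon}(B)+\ell_\varepsilon.\tag{B1}
$$

*Adding $i$ makes progress.* We claim that, for $i\in E\setminus B$,

$$
\Phi_3(B)-\Phi_3(B\cup\{i\})\ge\varepsilon\theta_i/4.\tag{B2}
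$$

The new kernel is $K^+=K_B+\mathbb Z(e_i-c_i)$. The distance $h$ of the new generator from the span of $K_B$ satisfies $h^2=1+b_i^TG_B^{-1}b_i\le5/4$. We have $\varphi_3(K^+)=\varphi_3(K_B)+\log h-3$, and $K^+/K_0$ is generated by $M$ and $(-t_i,h)$.

Let $K'\subseteq K^+$ have image $M''$ in $K^+/K_0$. Orthogonal projection does not increase volumes, so $\varphi_3(K')\ge\varphi_3(K'\cap K_0)+\varphi_3(M'')$. It suffices to show that $\varphi_3(M'')$ exceeds $\log h-3$ by at least $\varepsilon\theta_i/4$.

If $M''\subseteq M$, this follows from $\varphi_3(M'')\ge0$. Otherwise $M''$ is generated by $M'=M''\cap M$ and a vector with last coordinate $jh$, for an integer $j\ge1$. The excess is then at least $\varepsilon\operatorname{rank}M'+\log j$, which is enough unless $M'=0$ and $j=1$. In that case it is at least $\frac12\log(1+\|t_i\|^2/h^2)\ge\theta_i/4$. This proves Eq. (B2).

*Conclusion.* Let $g$ be the expected decrease of $\Phi_3$ in one step. Equations (B1) and (B2) give $\kappa ng\ge\varepsilon(\Phi_{3+\varepsilon}+\ell_\varepsilon)$ for every $\varepsilon\in(0,1]$. Splitting the following integral at $e^{-L^2}$, we obtain

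$$
\Phi_3=\Phi_4+\int_0^1\ell_\varepsilon\,d\varepsilon\le2\kappa nL^2g+ne^{-L^2}.
$$

After $\kappa nL^5$ steps $\mathbb E\Phi_3$ is therefore negligible, and w.o.p. $\Phi_3\le1$. By duality, every sublattice of $e^4K_B^*$ then has determinant at least $1$. Reverse Minkowski gives $\sum_{w\in K_B^*\setminus0}e^{-CL^2\|w\|^2}\le1/2$ for an absolute constant $C$. Raising each term to the power $L^2/C$ gives the last condition of goodness. ∎

## Appendix C: Exact rounding on good blocks

**Lemma 5.** *Let $r=\lceil L^{19}\rceil$, and let $J$ be a disjoint union of good sets $B_1,\dots,B_{2r}$ with the same $\beta$. Suppose that $z\in[\frac14,\frac34]^J$ and $A_Jz\in\Lambda$. There is a random $x\in\{0,1\}^J$ such that $A_Jx=A_Jz$ w.o.p., $\mathbb E(x-z)$ is negligible, and $\mathbb E(x-z)(x-z)^T\preceq rI$.*

We construct a rapidly mixing walk on cosets of $\Lambda$ that spends one block per step, and then close it into a loop. Put $s=\lceil L^2\rceil$. Below, $c$ denotes positive absolute constants.

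### 1. One coordinate

Let $\eta_a$ be distributed on $\mathbb Z+a$ with weights $e^{-t^2/2s^2}$, and put $F(a)=\Pr(\eta_a\le a)$. Differentiating the law of the integer $j=\eta_a-a$ gives

$$
F'(a)=s^{-2}\operatorname{Cov}(1_{j>0},j)\ge s^{-2}F(a)\bigl(1-F(a)\bigr).
$$

So $F$ is a distribution function, with $F'(a)\ge cs^{-3}e^{-a^2/2s^2}$ for $|a|\le s^2+1$. Also $F(a)-F(a-1)=\Pr(\eta_a=a)$.

Draw $g$ from $F$. If $g\in(-s^2,s^2]$, set $g'=g$. Otherwise draw $g'$ afresh from $F$ conditioned to lie outside that interval. For a scalar $z\in[\frac14,\frac34]$, put

$$
\xi=\lceil g\rceil,\qquad\xi'=\lceil g'+z\rceil-z.
$$

These have the laws of $\eta_0$ and $\eta_{-z}$, whose means are negligible by Poisson summation. W.o.p. $\xi'-\xi+z\in\{0,1\}$.

We claim that the channel $\xi\to\xi'$ contracts relative entropy, measured against these two laws, by a factor $1-\epsilon$ with $\epsilon=cs^{-8}$. The channel does not distinguish values of $\xi$ outside $(-s^2,s^2]$, so merge them into a single state $s^2+1$.

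Consecutive states $j$ and $j+1$ each occur jointly with the output $j+1-z$ with probability at least $cs^{-2}\Pr(\xi=j)$. For any function $\psi$, it follows that

$$
\mathbb E\operatorname{Var}(\psi(\xi)\mid\xi')\ge cs^{-2}\sum_j\Pr(\xi=j)\bigl(\psi(j+1)-\psi(j)\bigr)^2\ge cs^{-6}\operatorname{Var}\psi.
$$

The second inequality is Cauchy–Schwarz along the paths from $0$. These have length $O(s^2)$, and the masses along them decrease up to a constant factor.

One always has $\operatorname{Ent}\psi^2\ge\operatorname{Var}\psi$ for $\psi\ge0$. On a finite space with smallest mass $\pi_*$ one also has $\operatorname{Ent}\psi^2=O(\log(1/\pi_*))\operatorname{Var}\psi$ [19]. Here $\log(1/\pi_*)=O(s^2)$. For an input density $\psi^2$, the entropy lost in the channel is therefore

$$
\mathbb E\operatorname{Ent}(\psi^2\mid\xi')\ge cs^{-8}\operatorname{Ent}\psi^2,
$$

as claimed. By the chain rule and convexity, the same factor $1-\epsilon$ holds for products of these channels.

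### 2. One block

Rescale $A$ so that $I\preceq A_BA_B^T\preceq4I$ for every block $B$. Let $\phi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. We write $\approx$ for equality up to a factor $1\pm$ negligible, uniformly in all arguments.

The map $A_B^T$ embeds $\Lambda^*$ in $\mathbb Z^B$ and has norm at most $2$. Poisson summation then gives

$$
\det\Lambda\sum_{v\in\Theta}\phi_\Sigma(v)\approx1\tag{C1}
$$

for every coset $\Theta$ of $\Lambda$ and every $\Sigma\succeq s^2I/4$. Let $\gamma(\Theta,\Sigma)$ be the probability measure on $\Theta$ proportional to $\phi_\Sigma$, and put $\gamma_\Theta=\gamma(\Theta,5s^2I)$.

Draw the pairs $(\xi_i,\xi'_i)$ independently for $i\in B$, with parameters $z_i$. Each fiber of $A_B$ is a coset of $K_B$, and $\det K_B\det\Lambda=\sqrt{\det A_BA_B^T}$. By goodness and Poisson summation over $K_B$, the vector $A_B\xi$ has mass $\approx\det\Lambda\cdot\phi_{s^2A_BA_B^T}(v)$ at every $v\in\Lambda$. The same holds for $A_B\xi'$ on $\Lambda-A_Bz_B$.

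Independently draw $w\sim\gamma(\Theta,\Sigma)$, where $\Sigma=s^2(5I-A_BA_B^T)$, and set

$$
v=w+A_B\xi,\qquad v'=w+A_B\xi',\qquad\Theta'=\Theta-A_Bz_B.
$$

Completing the square in $w$ and using Eq. (C1), the laws of $v$ and $v'$ are $\approx\gamma_\Theta$ and $\approx\gamma_{\Theta'}$. A step of the walk takes $v$, samples $(w,\xi,\xi')$ conditionally on $v$, and returns $v'$.

We first show that, for nonnegative functions $F_1,F_2$,

$$
\mathbb E\,F_1(w)F_2(v)\le(1+\text{negligible})\,\|F_1(w)\|_{1.95}\|F_2(v)\|_{1.95}.\tag{C2}
$$

The joint mass of $(w,v)$ is $\approx(\det\Lambda)^2$ times the Gaussian density with covariance $\begin{pmatrix}\Sigma&\Sigma\\\Sigma&5s^2I\end{pmatrix}$. Subtract $s^2I/4$ from both diagonal blocks, and let $(g_1,g_2)$ be Gaussian with the resulting covariance. Its squared canonical correlations are

$$
\frac{\alpha^2}{(\alpha-\frac14)\frac{19}4}<0.95^2,
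$$

where $\alpha\in[1,4]$ runs over the eigenvalues of $\Sigma/s^2$.

Define $\tilde F_j(g)=\det\Lambda\sum_{t\in\Theta}F_j(t)\phi_{s^2I/4}(t-g)$. The left side of Eq. (C2) is $\approx\mathbb E\tilde F_1(g_1)\tilde F_2(g_2)$. Gaussian hypercontractivity [20] bounds such an expectation by the product of the $(1+\rho)$-norms when all canonical correlations are at most $\rho$. Jensen's inequality and Eq. (C1) bound these norms by those of $F_1(w)$ and $F_2(v)$, up to a factor $\approx1$. This proves Eq. (C2).

Now start the step from an arbitrary law of $v$. Write $D(\cdot)$ for the relative entropy of any of the variables with respect to its original law. Then

$$
D(v)=D(w,v)=D(w,\xi)=D(w)+D(\xi\mid w).
$$

In Eq. (C2), take $F_1^{1.95}$ and $F_2^{1.95}$ to be the relative densities of the new marginals. The variational formula for entropy gives $D(w)+D(v)\le1.95\,D(v)+\text{negligible}$. Combining this with the one-coordinate contraction,

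$$
D(v')\le D(w)+(1-\epsilon)D(\xi\mid w)\le\Bigl(1-\frac\epsilon{20}\Bigr)D(v)+\text{negligible}.\tag{C3}
$$

Replacing the reference laws by $\gamma_\Theta$ and $\gamma_{\Theta'}$ changes only the negligible term.

### 3. Closing the loop

Put $\Theta_0=\Lambda$ and $\Theta_j=\Theta_{j-1}-A_{B_j}z_{B_j}$, so that $\Theta_{2r}=\Lambda$. Run the walk through the first $r$ blocks from $v_0\sim\gamma_\Lambda$.

The entropy of $\gamma_\Lambda$ is $N^{O(1)}$, since $\det\Lambda\ge e^{-N^3}$. Also $r\epsilon\ge cL^3$. Apply Eq. (C3) conditionally on $v_0$, followed by Pinsker's inequality. The pair $(v_0,v_r)$ is then negligibly close in total variation to $\gamma_\Lambda\otimes\gamma_{\Theta_r}$.

Likewise, a run through the last $r$ blocks started from $\gamma_{\Theta_r}$ has endpoints negligibly close to $\gamma_{\Theta_r}\otimes\gamma_\Lambda$. Couple the two runs so that w.o.p. each ends where the other begins.

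On each block set $x=\xi'-\xi+z$, replacing any nonbinary value by zero. The steps telescope, so $A_J(x-z)=0$ w.o.p. On each single block, the law of $x$ is negligibly close to that of independent bits with means $z_i$. This gives the assertion about the mean. Cauchy–Schwarz over the $2r$ blocks bounds the second moment by $2r(\frac14+o(1))I\preceq rI$. ∎

## Appendix D: Proof of Lemma 2

Take $E$ and $A$ from Lemma 4, and let $U=\ker A$. On $\mathbb R^E$, where we now work, $\Pi=I-A^TA$. This proves (a).

For (b), put $\delta=pL^{-24}$. Independently assign each $i\in E$ to at most one of the sets $B_1,\dots,B_{2r},W$. Each block is chosen with probability $\delta/2r\ge\kappa L^6$, and $W$ with probability $2p(1-\delta)$. Let $J$ be the union of the blocks and $G=A_JA_J^T$. W.o.p. all blocks are good, $G\succeq\delta I/2$, and $\|A_W\|^2\le4p$.

Write $Q_{XY}$ for submatrices, $Q_X=Q_{XX}$, and $\|\cdot\|_{\rm tr}$ for the trace norm. The gain in energy will be measured by

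$$
\mathcal N=\mathbb E\|Q_W\|_{\rm tr}\ge p^2\max_{i,j}|Q_{ij}|\ge N^{-4}\|Q\|.
$$

### 1. A random point of the fiber

We construct $x'=z+u_1+u_2+u_3+u_4$, stopping if any bound asserted w.o.p. fails. All increments are polynomially bounded. Stopping therefore changes the energy computed below by a negligible multiple of $\|h\|+\|Q\|$, and we suppress such terms.

*Step 1: center the reserved coordinates.* Set

$$
u_1=-N^{-3}\frac h{\|h\|}+\Bigl(\frac12-p\Bigr)\Pi(1_J-\delta\mathbf 1),\qquad z'=z+u_1,
$$

omitting the first term if $h=0$. Each entry of $A^TA(1_J-\delta\mathbf 1)$ is a sum of independent centered terms of size at most $\kappa$ and total variance at most $\delta\kappa$. By Bernstein's inequality, w.o.p. $|z'_i-p|\le p/5$ off $J$ and $|z'_i-\frac12|\le\frac1{10}$ on $J$.

*Step 2: round the other coordinates.* Let $\eta\in\mathbb R^W$ be $L^{-2}$ times the projection of a uniform sign vector onto the negative eigenspace of $Q_W$. W.o.p. $\|\eta\|_\infty\le1/10$. For $i\in W$, draw independent bits $x'_i$ with means $z'_i/2p+\eta_i$. Set $x'_i=0$ outside $J\cup W$. Let $u_2=x'-z'$ off $J$, and $u_2=0$ on $J$.

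Given $J$, the vector $u_2$ has mean zero and covariance $C=\mathbb E[M\mid J]$. Here $M$ is supported on $W\times W$, has diagonal entries $z'_i(1-z'_i)/2p$, and agrees with $\operatorname{Cov}(\eta\mid W)$ off the diagonal. Thus $\|M\|\le1$ and $\|C\|\le2p$.

*Step 3: restore the equations.* Put $u_3=-A_J^TG^{-1}Au_2$, supported on $J$, so that $u_2+u_3\in U$. Its $j$th entry is $-\langle v,u_2\rangle$, where $v=A^TG^{-1}A_j$ has $\|v\|\le2\sqrt\kappa/\delta$ and $\|v\|_\infty\le2\kappa/\delta$.

Split $u_2$ into the centered fluctuations due to $W$, to $\eta$, and to the bits. Bernstein's inequality controls the first, and also shows that $\|v_W\|^2=O(p\|v\|^2+L^2\|v\|_\infty^2)$ w.o.p. Hoeffding's inequality bounds the contributions of the other two by $L\|v_W\|$. Hence w.o.p.

$$
\|u_3\|_\infty=O\bigl(L^2\sqrt{p\kappa}/\delta\bigr)=o(1).
$$

*Step 4: round the reserved coordinates.* The point $z''=z'+u_2+u_3$ lies in $x+U$ and is binary off $J$. So $A_Jz''_J\in\Lambda$, and also $z''_J\in[\frac14,\frac34]^J$. Lemma 5 supplies $u_4$, supported on $J$, such that w.o.p. $x'=z''+u_4$ lies in the fiber.

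### 2. The expected energy

The increment $u_2+u_3$ has mean zero given $J$, and $u_4$ has negligible mean given the earlier steps. The random part of $u_1$ has covariance proportional to $\Pi$, and $\operatorname{tr}Q\Pi=0$. The expected left side of Eq. (3) is therefore at most

$$
-N^{-3}\|h\|+N^{-6}\|Q\|+\mathbb E\bigl[u_2^TQu_2+2u_3^TQu_2+u_3^TQu_3+u_4^TQu_4\bigr].\tag{D1}
$$

Since $Q_W$ has zero diagonal, its negative eigenvalues sum to $-\frac12\|Q_W\|_{\rm tr}$. Thus

$$
\mathbb E\,u_2^TQu_2=\mathbb E\,\eta^TQ\eta=-\tfrac12L^{-4}\mathcal N.
$$

We show that the other three terms are $O(L^{-5})\mathcal N$. Let $\mathcal N(\alpha)=\mathbb E\|Q_X\|_{\rm tr}$ for a random set $X$ of density $\alpha$. For $\alpha\le\alpha'$,

$$
(\alpha/\alpha')^2\mathcal N(\alpha')\le\mathcal N(\alpha)\le(\alpha/\alpha')\mathcal N(\alpha').\tag{D2}
$$

To see this, obtain $X$ by subsampling a set $X'$ of density $\alpha'$. The left inequality is Jensen's inequality, using the zero diagonal. The right one follows from $\|Q_X\|_{\rm tr}\le\sum_{i\in X}|Q_{X'}|_{ii}$, where $|\cdot|$ is the matrix absolute value. In particular,

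$$
|\mathbb E\,u_4^TQu_4|\le r\,\mathcal N(\delta)=O(L^{-5})\mathcal N.
$$

Next put $X=J\cup W$. We claim that

$$
\mathbb E\|A_JQ_{JX}\|_{\rm tr}=O(\sqrt\kappa)\,\mathcal N.\tag{D3}
$$

Because $Q$ has zero diagonal, decoupling allows us to replace $X$ by an independent copy $X'$ at the cost of a factor $8$. Let $q_i$ be row $i$ of $Q$ restricted to $X'$. Given $X'$, the sum $\sum_{i\in J}A_iq_i^T$ has mean zero, since $AQ=0$. Symmetrization and the concavity of $Y\mapsto\operatorname{tr}Y^{1/2}$ bound its expected trace norm by

$$
2\,\mathbb E\operatorname{tr}\Bigl(\sum_{i\in J}\|A_i\|^2q_iq_i^T\Bigr)^{1/2}\le2\sqrt\kappa\;\mathbb E\|Q_{J\cup X'}\|_{\rm tr}.
$$

The set $J\cup X'$ has density at most $3p$, so Eq. (D2) proves Eq. (D3).

Using $C=\mathbb E[M\mid J]$ and Eq. (D3), we now obtain

$$
|\mathbb E\,u_3^TQu_2|=\bigl|\mathbb E\operatorname{tr}(A_W^TG^{-1}A_JQ_{JW}M)\bigr|=O\bigl(\sqrt{p\kappa}/\delta\bigr)\mathcal N=O(L^{-17})\mathcal N,
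$$

$$
|\mathbb E\,u_3^TQu_3|=\bigl|\mathbb E\operatorname{tr}(A^TG^{-1}A_JQ_JA_J^TG^{-1}AC)\bigr|=O\bigl(p\sqrt\kappa\,\delta^{-3/2}\bigr)\mathcal N=O(L^{-5})\mathcal N.
$$

Expression (D1) is thus at most $-N^{-3}\|h\|-\frac14L^{-4}N^{-4}\|Q\|$. The construction succeeds w.o.p., so some successful outcome satisfies Eq. (3). ∎

## References

[1] D. Osorio, P. Andagana, V. González, J. Czartowski and D. Goyeneche, *Strongly regular graph construction via quadratic binary optimization*, arXiv:2610.30142.

[2] I. G. Rosenberg, *Reduction of bivalent maximization to the quadratic case*, Cahiers Centre Études Rech. Opér. **17** (1975).

[3] M. Anthony, E. Boros, Y. Crama and A. Gruber, *Quadratic reformulations of nonlinear binary optimization problems*, Math. Program. **162** (2017).

[4] K. Friedl, L. Gegő, L. Kabódi and V. Nemkin, *Succinct QUBO formulations for permutation problems by sorting networks*, arXiv:2603.07579.

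[5] D. Conlon, J. Fox and H. T. Pham, *Homogeneous structures in subset sums and non-averaging sets*, arXiv:2311.01416; L. Chen, T. Hu, Y. Mao and G. Zhang, *Dense subset sum in multi-dimension*, arXiv:2607.10343.

[6] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu and S. Zhou, *Lifting linear sketches: optimal bounds and adversarial robustness*, arXiv:2503.19629.

[7] O. Regev and N. Stephens-Davidowitz, *A reverse Minkowski theorem*, Ann. of Math. **199** (2024).

[8] D. R. Karger, *Random sampling and greedy sparsification for matroid optimization problems*, Math. Program. **82** (1998).

[9] N. Alon, N. Linial and R. Meshulam, *Additive bases of vector spaces over prime fields*, J. Combin. Theory Ser. A **57** (1991).

[10] Y. P. Liu, A. Sah and M. Sawhney, *A Gaussian fixed point random walk*, ITCS (2022).

[11] P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory* (Springer, 1997), Chap. 15.

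[12] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed. (Cambridge University Press, 2013).

[13] A. Neumaier, *Strongly regular graphs with smallest eigenvalue $-m$*, Arch. Math. **33** (1979).

[14] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint (2026); R. Pass, *Matrix multiplication from polynomial packings*, arXiv:2610.28627.

[15] J. Dunagan and S. Vempala, *Optimal outlier removal in high-dimensional spaces*, J. Comput. System Sci. **68** (2004).

[16] V. H. de la Peña, *Decoupling and Khintchine's inequalities for U-statistics*, Ann. Probab. **20** (1992).

[17] E. Giné, R. Latała and J. Zinn, *Exponential and moment inequalities for U-statistics*, in *High Dimensional Probability II* (2000), arXiv:math/0003228.

[18] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12** (2012).

[19] P. Diaconis and L. Saloff-Coste, *Logarithmic Sobolev inequalities for finite Markov chains*, Ann. Appl. Probab. **6** (1996), Theorem A.1.

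[20] E. Nelson, *The free Markoff field*, J. Funct. Anal. **12** (1973).
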